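# POSITIVITY OFF THE LATTICE: A SHARP SOURCE THRESHOLD FOR NESTED ARRAYS WITH DISPLACED SENSORS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A nested array with $2M$ sensors determines any $M$ positive sources from one noiseless snapshot by a convex feasibility search. This guarantee uses sensors lying exactly on the half-wavelength lattice. We determine what remains of it when the sensors are displaced to known positions and the sources lie in a fixed field of view $|\theta|\le\Theta<90^\circ$. In the worst case over displacements and source configurations, the number of recoverable sources is
$$\big(\min\{1,\;2(1-\sin\Theta)\}+o(1)\big)M .$$
This holds for every displacement tolerance $\delta_M=o(M)$ with $\log(1/\delta_M)\le o(M/\log M)$. The feasibility search attains the threshold without regularization or source separation, and no estimator does better to leading order. We also show that every linear array with $P$ sensors, one at the phase reference, and adjacent spacings at most $\lambda/(4\sin\Theta)$ determines $P-1$ positive sources and has full Kruskal rank. The constant $1/4$ is optimal.

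***Index Terms*—** Nested arrays, Positivity, Sensor displacement, Identifiability, Kruskal rank.

## 1. INTRODUCTION

Sparse geometries such as the nested array [1] provide a large aperture with few sensors. With a single snapshot, they are commonly processed by interpolating a virtual uniform linear array (ULA) through low-rank Toeplitz completion. Sarangi, Hücümenoğlu and Pal [2] showed that rank minimization succeeds for all real amplitudes on a $2M$-sensor nested array exactly when there are at most $M$ sources. Hücümenoğlu, Sarangi, Rajamäki and Pal [3] then showed that the rank objective can be dropped for positive sources, because only one positive semidefinite (PSD) Toeplitz matrix fits the data.

That argument rests on Carathéodory's theorem, which concerns consecutive integer positions. Related guarantees for positive sources use integer difference sets [4] or assume a Chebyshev system [5], and an irregular array need not supply either. Array ambiguities have also been studied for decades [6], and recent characterizations treat thinned lattices [7, 8]. Off the lattice, the closest general bound known to us is the classical zero count for exponential sums [9, Part III, Problem 206.2]. It yields identifiability of about $(1-\sin\Theta)M$ sources. It gives no guarantee for a feasibility search, whose competing solutions may contain arbitrarily many sources.

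No physical array lies exactly on a lattice. It is therefore important to know whether the regularizing effect of positivity comes from the geometry of the array or from its arithmetic.

**Contributions:** We answer this question sharply for the noiseless worst case. For a field of view up to $\pm30^\circ$, the threshold $M$ survives, to leading order, all displacements of size $o(M)$. For a wider field it falls to $2(1-\sin\Theta)M$, and displacements as small as $e^{-\sqrt M}$ can cause the entire loss. At $\Theta=60^\circ$, about $27\%$ of the nominal guarantee remains. In both regimes positivity alone is asymptotically optimal. The same proof gives the sharp asymptotic Kruskal rank of irregular arrays of half-wavelength density, which is twice the classical bound when $\Theta\ge30^\circ$. We close with an exact quarter-wavelength criterion valid for any number of sensors.

## 2. PROBLEM FORMULATION

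An array is a finite set $\mathbb S\subset\mathbb R$ of known sensor positions, in units of $\lambda/2$. Put $s=\sin\Theta\in(0,1)$. The normalized frequencies $\omega=\pi\sin\theta$ then lie in $I=[-\pi s,\pi s]$. A *positive scene* with $K$ sources is a measure $\mu=\sum_{k=1}^Kc_k\delta_{\omega_k}$ on $I$ with $c_k>0$. Its snapshot consists of the values
$$\hat\mu(d)=\int e^{id\omega}\,d\mu(\omega),\qquad d\in\mathbb S .$$
The feasibility search is the convex problem
$$\text{find a finite measure }\nu\ge0\text{ on }I\quad\text{subject to}\quad\hat\nu(d)=\hat\mu(d),\ d\in\mathbb S.\tag{FEAS+}$$
If its solution is unique, every virtual measurement $\hat\mu(t)$ is determined. We study three quantities.

- $K_{\rm feas}(\mathbb S)$ is the largest $K$ such that (FEAS+) has a unique solution for every positive scene with at most $K$ sources.
- $K_{\rm id}(\mathbb S)$ is the largest $K$ such that distinct positive scenes with at most $K$ sources have distinct snapshots.
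- $\operatorname{krank}(\mathbb S)$ is the largest $n$ such that any $n$ steering vectors $(e^{id\omega})_{d\in\mathbb S}$ with distinct $\omega\in I$ are linearly independent.

Clearly $K_{\rm feas}\le K_{\rm id}$. No estimator, however regularized, can recover all scenes with more than $K_{\rm id}$ sources.

### 2.1. Review of the Lattice Guarantee

The nested array is
$$\mathbb S_{\rm nest}=\{0,1,\dots,M\}\cup\{M+k(M+1):1\le k\le M-1\}.$$
PSD Toeplitz matrices are the moment matrices of positive measures on the circle. Carathéodory's theorem, as used in [3, Theorem 2], gives
$$K_{\rm feas}(\mathbb S_{\rm nest})\ge K_{\rm feas}(\{0,\dots,M\})\ge M\qquad\text{for every }s<1.\tag{1}$$

A *$\delta$-perturbation* of an array keeps the reference sensor at $0$ and moves each other sensor by at most $\delta$, with all positions remaining distinct. We ask:

**(Q):** *How many positive sources can be recovered on every $\delta$-perturbation of the nested array, and is regularization needed to reach that number?*

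## 3. POSITIVITY OFF THE LATTICE: THE SHARP THRESHOLD

Let $c(s)=\min\{1,2(1-s)\}$.

**Theorem 1.** *Fix $s\in(0,1)$. Let $\delta_M>0$ satisfy $\delta_M=o(M)$ and $\log(1/\delta_M)\le o(M/\log M)$. With minima taken over all $\delta_M$-perturbations $\mathbb S$ of $\mathbb S_{\rm nest}$,*
$$\lim_{M\to\infty}\frac{\min K_{\rm feas}(\mathbb S)}{M}=\lim_{M\to\infty}\frac{\min K_{\rm id}(\mathbb S)}{M}=c(s).$$
*The same holds for perturbations of the ULA $\{0,\dots,M\}$.*

The lower bound needs only a density condition.

**Theorem 2.** *Let $0<\beta<c(s)$. There are $\eta>0$ and $M_0$, depending only on $s$ and $\beta$, with the following property. If $M\ge M_0$ and every interval $J\subset[0,M]$ contains at least $|J|-\eta M$ sensors of $\mathbb S$, then*
$$K_{\rm feas}(\mathbb S)\ge\lfloor\beta M\rfloor\qquad\text{and}\qquad\operatorname{krank}(\mathbb S)\ge\lfloor\beta M\rfloor .$$

The upper bound comes from explicit ambiguities.

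**Theorem 3.** *There is a constant $C_s$, depending only on $s$, such that:*

*(i) For $M\ge2$ and $0<\delta\le1/4$, some $\delta$-perturbation of $\mathbb S_{\rm nest}$ gives the same snapshot for two distinct positive scenes. The scenes are mirror images, and each has at most $2(1-s)M+C_s\log M\,\log(M/\delta)$ sources.*

*(ii) For all large $M$, the array $\mathbb S_{\rm nest}$ itself gives the same snapshot for two distinct positive scenes with at most $M+C_s\sqrt M$ sources each.*

*Proof of Theorem 1.* A $\delta_M$-perturbation of either array has at least $|J|-2\delta_M-1$ sensors in each interval $J\subset[0,M]$. Theorem 2 therefore gives the lower bound. Theorem 3, with $\delta=\min\{\delta_M,1/4\}$, gives the upper bound for the nested array, and hence for its inner ULA. $\square$

The constant for the Kruskal rank in Theorem 2 is also sharp. The difference of the scenes in Theorem 3(i) is real, so its transform also vanishes at the reflected sensors. After a translation, we obtain $2M+1$ sensors near consecutive integers with $4(1-s)M+o(M)$ dependent steering vectors. For $s\le1/2$, sharpness follows by counting the sensors of a ULA.

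### 3.1. A Weight Adapted to the Sources

Off the lattice, there is no polynomial certificate with prescribed roots to write down. We replace it by a subharmonic weight that has logarithmic poles at the sources. The weight will depend only on the imaginary part outside a region whose horizontal width is less than $2\pi$. The construction uses an obstacle problem and a reflection argument familiar from partial balayage [10]. The additional ingredient is a fixed point that selects the obstacle so as to control every horizontal section.

Write $z=x+iy$, and let $|\alpha|$ denote the mass of a positive measure $\alpha$.

**Lemma 1.** *Fix $0<b\le\ell$ with $\ell>2\pi s$, and fix $\Lambda,\varepsilon>0$. There are constants $Y,\kappa,C>0$ such that every finitely supported positive measure $\alpha$ on $I$ with $|\alpha|\le\Lambda$ admits:*

- *an even convex function $r\in C^1(\mathbb R)$, affine on each side of $[-Y,Y]$, with $|r'|\le\Lambda/(4b)+\varepsilon$ on $\mathbb R$ and $\kappa\le r''\le C$ on $[-Y,Y]$;*
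- *a $C$-Lipschitz function $a:[-Y,Y]\to[0,b]$;*
- *a function $W\ge0$ on $\mathbb C$ satisfying $\Delta W=r''(y)\mathbf 1_{\{W>0\}}-\alpha$ and vanishing outside*
$$\Omega=\{|y|\le Y/2,\ \ -\ell/2-a(y)\le x\le\ell/2+b-a(y)\}.$$

*Proof.* By dilation we may assume $b=\pi$. Put $X=\ell/2+\pi+1$. For $|y|\ge1$, the Green potential of $\alpha$ in the strip $|x|<X$ is at most $C_0e^{-c_0|y|}$, uniformly in $\alpha$. Choose $Y\ge4$ so large that, with $\kappa=\varepsilon/(3Y)$,
$$C_0e^{-c_0(Y/2-1)}\le\kappa/2.\tag{2}$$

*Step 1: candidate profiles.* Let $\mathcal K$ be the weak-* compact convex set of pairs $(\mu_1,\mu_2)$ of even positive measures on $[-Y,Y]$ with $|\mu_1|+|\mu_2|\le\Lambda$. Given such a pair, put $\nu_j=\mu_j+\kappa\mathbf 1_{[-2Y,2Y]}dt$ and
$$H(\xi,y)=\frac1{2\pi}\int\log\big(\cosh(y-t)-\cos\xi\big)d\nu_1(t)+\frac1{2\pi}\int\log\big(\cosh(y-t)+\cos\xi\big)d\nu_2(t).$$
This function is subharmonic, and it is even and $2\pi$-periodic in $\xi$. For $0<\xi<\pi$ it is harmonic, and
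$$\frac{2\pi H_\xi}{\sin\xi}=\int\frac{d\nu_1(t)}{\cosh(y-t)-\cos\xi}-\int\frac{d\nu_2(t)}{\cosh(y-t)+\cos\xi}.\tag{3}$$
For $|y|\le Y$, the right side decreases from $+\infty$ to $-\infty$ and has negative derivative in $\xi$. So $H(\cdot,y)$ has a unique maximizer $a(y)\in(0,\pi)$, at which $H_{\xi\xi}<0$.

Put $r_0(y)=\max_\xi H(\xi,y)$. By the implicit function theorem, $a$ and $r_0$ are smooth on $[-Y,Y]$, and their derivatives are jointly continuous in $(\mu_1,\mu_2,y)$. Compactness makes these derivatives uniformly bounded.

On all of $\mathbb R$, the function $r_0$ is convex, since it is a maximum of horizontal translates of a subharmonic function. Its growth at infinity then gives
$$|r_0'|\le(|\nu_1|+|\nu_2|)/(2\pi).\tag{4}$$
Set $r=r_0+\kappa y^2/2$ on $[-Y,Y]$ and extend it affinely in a $C^1$ manner. All stated properties of $a$ and $r$ now hold, except for the sharp bound on $r'$.

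*Step 2: the obstacle problem.* Let $G$ be the Green potential of $\alpha$ in $R=(-X,X)\times(-Y,Y)$. The classical obstacle problem [11] gives a unique $W$ such that
$$0\le W\le G,\qquad W-G\in W^{2,p}_{\rm loc}(R)\ \ (p<\infty),\qquad\Delta W=r''\mathbf 1_{\{W>0\}}-\alpha .$$
Here $W-G$ solves the problem with obstacle $-G$ and zero boundary values. The obstacle can be truncated near its poles without changing the solution.

The function $W$ is even in $y$. The difference $W-G$ depends continuously on $r''$ in the uniform norm. Odd reflection across $y=\pm Y$ and elliptic estimates show that $W$ is $C^1$, and depends continuously on $r''$ in $C^1$, near the closed segments $x=\pm\ell/2$.

We repeatedly use the following comparison. In a region without sources, if $Z\ge0$ and $\Delta Z\le r''$, then $W-Z$ is subharmonic wherever it is positive.

Taking $Z$ to be the reflection of $W$ in $x=\pm\ell/2$, the maximum principle gives
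$$W(\pm(\ell/2+\xi),y)\le W(\pm(\ell/2-\xi),y),\qquad0\le\xi\le\pi+1.\tag{5}$$
Taking $Z=\frac\kappa2(Y/2-y)_+^2$ on $y\ge Y/2-1$, and using (2) and evenness, gives
$$W=0\quad\text{for }|y|\ge Y/2.\tag{6}$$

*Step 3: a fixed point.* Define the fluxes
$$f_1(y)=W_x(-\ell/2,y),\qquad f_2(y)=-W_x(\ell/2,y).$$
They are continuous and even, and they are nonnegative by (5). The divergence theorem on $|x|<\ell/2$ gives $\int(f_1+f_2)\le|\alpha|$. Thus $(\mu_1,\mu_2)\mapsto(f_1dy,f_2dy)$ is a continuous self-map of $\mathcal K$. By the Schauder–Tychonoff theorem it has a fixed point, which we use from now on.

*Step 4: confinement.* Let $Z(\xi,y)=r_0(y)-H(\xi,y)$ for $0\le\xi\le a(y)$, and let $Z=0$ for $\xi>a(y)$. Both $Z$ and its gradient vanish on $\xi=a(y)$. Hence $Z\ge0$ and $\Delta Z=r_0''\mathbf 1_{\{\xi<a(y)\}}\le r''$.

Formula (3) is a Poisson integral, and $\nu_1$ has the continuous density $f_1+\kappa$ near $[-Y,Y]$. So $H_\xi(0^+,y)=f_1(y)+\kappa$. The function
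$$D(\xi,y)=W(-\ell/2-\xi,y)-Z(\xi,y),\qquad 0\le\xi\le\pi+1,\ \ |y|\le Y,$$
therefore satisfies $D_\xi(0^+,y)=\kappa>0$. It cannot attain its maximum on $\xi=0$, and it is nonpositive on the other three sides. By comparison, $D\le0$.

It follows that $W=0$ for $x\le-\ell/2-a(y)$. The same argument with $H(\pi-\xi,y)$ gives $W=0$ for $x\ge\ell/2+\pi-a(y)$. Together with (6), this confines $W$ to $\Omega$, and we may extend it by zero.

*Step 5: the slope.* Let $E_1$ and $E_2$ be the parts of $\{W>0\}$ with $x<-\ell/2$ and $x>\ell/2$, respectively. The divergence theorem gives
$$\int_{E_j}r''=|\mu_j|,\qquad\int_{\{W>0\}}r''=|\alpha|.$$
By (5), the reflections of $E_1$ and $E_2$ in their respective lines lie in $\{W>0\}$. At height $y$ they lie in
$$(-\ell/2,\,-\ell/2+a(y))\qquad\text{and}\qquad(\ell/2-\pi+a(y),\,\ell/2).$$
These intervals are disjoint because $\ell\ge\pi$. Since $r''$ depends only on $y$, reflection preserves its integral, so $2(|\mu_1|+|\mu_2|)\le\Lambda$. Now (4) yields
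$$|r'|\le\frac{\Lambda/2+8\kappa Y}{2\pi}+\kappa Y\le\frac\Lambda{4\pi}+\varepsilon.\qquad\square$$

### 3.2. Recovery Without Regularization

We use two published results about a subharmonic function $\Phi$ on $\mathbb C$. Integrals without an indicated measure are with respect to area.

**(H)** [12, Theorem 4.4.2]. If $\int|f|^2e^{-\Phi}<\infty$, then $\bar\partial v=f$ has a solution with
$$\int|v|^2e^{-\Phi}(1+|z|^2)^{-2}\le\int|f|^2e^{-\Phi}.$$

**(OT)** (Ohsawa–Takegoshi extension from a point, in the form of [13]). If $x_0\in[-\pi,\pi]$ and $\Phi(x_0)>-\infty$, there is an entire function $h$ with
$$|h(x_0)|^2=e^{\Phi(x_0)},\qquad\int|h|^2e^{-\Phi}(1+|z|^2)^{-2}\le C,$$
where $C$ is an absolute constant.

**Lemma 2.** *Let $0<\beta<c(s)$. There are $\eta>0$ and $M_0$ such that the following holds for real $M\ge M_0$. Let $\sigma$ be a complex measure on $I$ whose transform has at least $|J|-\eta M$ distinct zeros in each interval $J\subset[-M,M]$. Suppose that either*

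*(a) $\sigma$ is real and is nonnegative outside a set of at most $\beta M$ points, or*

*(b) $\sigma$ is supported on a set of at most $2\beta M$ points.*

*Then $\sigma=0$.*

*Proof.* Since $\beta<c(s)$, we can choose $b$ and $\ell$ with
$$\pi\beta<b\le\ell,\qquad\ell>2\pi s,\qquad\ell+b<2\pi .$$
Let $\{\omega_k\}$ be the exceptional set in (a) or the supporting set in (b). Put $m=2$ in case (a) and $m=1$ in case (b). Apply Lemma 1 with
$$\alpha=\frac{2\pi m}M\sum_k\delta_{\omega_k},\qquad\Lambda=4\pi\beta,$$
and with $\varepsilon$ so small that $B:=\pi\beta/b+\varepsilon<1$. Then $|r'|\le B$. All constants below depend only on $s$ and $\beta$.

Define $\varphi=M(r(y)-W)$. Then
$$\Delta\varphi=Mr''\mathbf 1_{\{W=0\}}+2\pi m\sum_k\delta_{\omega_k},\qquad\varphi\le Mr,\qquad\varphi=Mr\ \text{ off }\Omega.\tag{7}$$
In particular, $\varphi$ is subharmonic and equals $m\log|z-\omega_k|+O(1)$ near each $\omega_k$.

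Suppose $\sigma\ne0$, so that $F=\hat\sigma$ is a nonzero entire function. Put
$$\psi(u)=\max_{|y|\le Y}\big(-uy-Mr(y)\big),\qquad A=\max_{|u|\le BM+1}|F(u)|e^{-\psi(u)}>0.$$
Also let $w(z)=(8\sin(z/8)/z)^6$. This function is positive on $I$, has no zeros for $|x|<8\pi$, and satisfies $|w(z)|\le C(1+|z|)^{-6}e^{|y|}$.

*Step 1: band-limited test functions.* We claim that every entire function $g$ with $|g(z)|\le(1+|z|)^4e^{Mr(y)}$ satisfies
$$\Big|\int gw\,d\sigma\Big|\le CMA.\tag{8}$$
Let $q(u)=\frac1{2\pi}\int_{\mathbb R}g(x)w(x)e^{-iux}dx$. Shifting the contour to height $y$ gives $|q(u)|\le Ce^{Mr(y)+|y|+uy}$ for every real $y$. Hence $q(u)=0$ for $|u|>BM+1$, and $|q(u)|\le Ce^{-\psi(u)}$. Fourier inversion gives $\int gw\,d\sigma=\int q(u)F(u)\,du$, which proves (8).

*Step 2: using positivity.* In case (a), let $(h_n)$ be an orthonormal basis of the space of entire functions with squared norm $\int|h|^2e^{-\varphi}(1+|z|^2)^{-2}$. Every such function vanishes at every $\omega_k$. The sub-mean inequality on discs of radius $1/M$, together with $\varphi\le Mr$, gives
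$$\sum_n|h_n(z)|^2\le CM^2(1+|z|)^4e^{Mr(y)}.$$
Since $r$ is even, the entire function $Q(z)=\sum_nh_n(z)\overline{h_n(\bar z)}$ obeys the same bound in modulus. By (OT), $Q\ge C^{-1}e^\varphi$ on $I$. Both $Q$ and $e^\varphi$ vanish at the $\omega_k$, and $\sigma$ is nonnegative elsewhere. Thus (8) implies
$$0\le\int e^\varphi d\sigma\le C\int Qw\,d\sigma\le CM^3A.\tag{9}$$

*Step 3: extrapolation to complex positions.* Let $\Omega'$ be the closed $\theta_0$-neighborhood of $\Omega$, and put $x_c(y)=b/2-a(y)$. Since $a$ is uniformly Lipschitz, a sufficiently small fixed $\theta_0\in(0,1)$ gives
$$\Omega'\subset\{|y|\le Y,\ |x-x_c(y)|\le T/2\}\qquad\text{for a fixed }T<2\pi.\tag{10}$$
Take a smooth cutoff $0\le\chi\le1$, supported in $\Omega'$, with $|\nabla\chi|\le C$ and $\chi=1$ within distance $\theta_0/3$ of $\Omega$. For $t\in\mathbb C$, put
$$E(z)=e^{itz}/w(z),\qquad N(t)=\max_{z\in\Omega'}|e^{itz}|e^{-Mr(y)}.$$
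On the support of $\bar\partial\chi$ we have $\varphi=Mr$. By (H), the equation $\bar\partial v=E\,\bar\partial\chi$ has a solution with
$$\int|v|^2e^{-2\varphi}(1+|z|^2)^{-2}\le CN(t)^2.\tag{11}$$
The function $g=\chi E-v$ is entire. Using $\varphi\le Mr$ and the sub-mean inequality again,
$$|g(z)|\le CMN(t)(1+|z|)^2e^{Mr(y)}.\tag{12}$$

The function $v$ is holomorphic in a fixed neighborhood of $I$, and (11) forces it to vanish to order at least $m$ at each $\omega_k$. For $x_0\in I$, it follows from (7) that $\log|v|-\varphi+CM|z-x_0|^2$ is subharmonic in that neighborhood. Apply the sub-mean inequality to the exponential of twice this function, on the disc of radius $1/M$ about $x_0$. With (11), this gives
$$|v|\le CMN(t)e^\varphi\quad\text{on }I.\tag{13}$$

On $I$ we have $e^{itx}=wg+wv$. The integral of $wg$ against $\sigma$ is controlled by (8) and (12). The integral of $wv$ is zero in case (b), and is controlled by (9) and (13) in case (a). Hence
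$$|F(t)|\le CM^4A\,N(t),\qquad t\in\mathbb C.\tag{14}$$

*Step 4: counting zeros.* Let $u$ attain the maximum defining $A$, and let $y_0$ attain the maximum defining $\psi(u)$. Since $r''\ge\kappa$,
$$-uy-Mr(y)\le\psi(u)-\tfrac12\kappa M(y-y_0)^2,\qquad|y|\le Y.$$
Put $z_0=x_c(y_0)+iy_0$. For $z\in\Omega'$ and $\zeta\in\mathbb C$, inclusion (10) gives
$$\log|e^{i\zeta(z-z_0)}|\le\tfrac T2|\operatorname{Im}\zeta|+C|\zeta|\,|y-y_0|.$$
Adding these inequalities and maximizing over $y$ yields
$$\log N(u+\zeta)\le\psi(u)+\operatorname{Re}(i\zeta z_0)+\tfrac T2|\operatorname{Im}\zeta|+C|\zeta|^2/M.\tag{15}$$

Apply Jensen's formula on $|\zeta|=\tau M$, where $\eta<\tau<(1-B)/2$. For large $M$, the real diameter of this disc about $u$ lies in $[-M,M]$. Thus $F$ has at least $2\rho-\eta M$ zeros within distance $\rho\le\tau M$ of $u$. Since $\log|F(u)|=\log A+\psi(u)$, inequalities (14) and (15) give
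$$\int_{\eta M}^{\tau M}\frac{2\rho-\eta M}{\rho}\,d\rho\le\log(CM^4)+\frac T\pi\tau M+C\tau^2M .$$
Equivalently,
$$\Big(2-\frac T\pi\Big)\tau-C\tau^2-\eta\Big(2+\log\frac\tau\eta\Big)\le\frac{\log(CM^4)}M .$$
Because $T<2\pi$, we can choose $\tau$ and then $\eta$ so that the left side is a positive constant. This is a contradiction for large $M$. $\square$

*Proof of Theorem 2.* Take $\eta$ to be one third of the constant in Lemma 2, and enlarge $M_0$ as needed. If $\nu$ solves (FEAS+), then $\sigma=\nu-\mu$ is real, so $\hat\sigma$ vanishes on $\mathbb S\cup-\mathbb S$. Each interval $J\subset[-M,M]$ contains at least $|J|-2\eta M-1$ such points. Case (a) gives $\nu=\mu$.

A dependence among at most $\beta M$ steering vectors is a complex measure $\sigma$ with $\hat\sigma=0$ on $\mathbb S$. Apply case (b) to $e^{iM\omega/2}\sigma$, with $M/2$ in place of $M$. $\square$

### 3.3. Ambiguities That No Regularizer Resolves

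The construction for part (i) places two clusters near the edges of the field of view. Its phase correction uses the dyadic rational approximation idea associated with Newman [14].

*Proof of Theorem 3(i).* Constants depend only on $s$.

*Step 1: reduction to a polynomial.* Suppose that $0<\omega_0<\pi s$ and that $p(t)$ is a nonzero real polynomial of degree $n$ in the variable $it$. Suppose also that $\operatorname{Im}(p(t)e^{i\omega_0t})$ has opposite signs at $d-\delta$ and $d+\delta$ for all nonzero $d\in\mathbb S_{\rm nest}$, apart from $n'$ exceptions. We show that this gives the required scenes with at most $n+2n'+1$ sources each.

Replace $it$ in $p$ by $(e^{iht}-1)/h$, and call the result $p_h$. For small $h>0$ the sign changes persist. Write
$$p_h(t)\,e^{i\omega_0t}\prod_{d\text{ exceptional}}(\cos ht-\cos hd)=\hat\rho(t).$$
Here $\rho$ is a nonzero real measure with at most $n+2n'+1$ atoms. For small $h$, they all lie in $(0,\pi s)$.

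Let $\sigma$ be $\rho$ minus its mirror image. Then $\hat\sigma=2i\operatorname{Im}\hat\rho$ on $\mathbb R$. This vanishes at $0$, at every exceptional sensor, and within $\delta$ of every other sensor. Move the sensors to these zeros. The positive and negative parts of $\sigma$ are the required mirror-image scenes.

*Step 2: the main factor.* Let $L=\lceil C_1\log(M/\delta)\rceil$, with $C_1$ large. If $L>M/8$, take $p=1$ and $\omega_0=\pi s/2$, and declare all nonzero sensors exceptional. This gives $O(L)$ sources.

Otherwise, $M$ is large. Let $\omega_0$ be the largest multiple of $\pi/(M+1)$ strictly below $\pi s$, so that $\omega_0\ge\pi s/2$. Put $\gamma=\pi-\omega_0$ and $v_k=k\pi/\gamma$. Define
$$p_0(t)=\prod_{|v_k|\le M}\big(L+i(t-v_k)\big),\qquad\vartheta(t)=\sum_{|v_k|\le M}\arctan\frac{t-v_k}L .$$
Then $p_0$ is a real polynomial in $it$ of degree at most $2(1-s)M+3$, and its argument is $\vartheta$.

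*Step 3: the phase defect.* Let $J_0=[-M+2L,M-2L]$ and $J_\pm=\pm[M+2L,4M^2]$. Define an odd real function $\phi$ on these intervals by
$$\phi(t)=\int_0^t\sum_{|v_k|>M}\frac{L\,du}{L^2+(u-v_k)^2}\ \ \text{on }J_0,\qquad\phi(t)=\pm\gamma M-\vartheta(t)\ \ \text{on }J_\pm .$$
Poisson summation gives
$$\sum_{k\in\mathbb Z}\frac L{L^2+(t-v_k)^2}=\gamma\Big(1+2\sum_{j\ge1}e^{-2\gamma Lj}\cos2\gamma jt\Big).$$
Therefore
$$\vartheta+\phi=\gamma t+O(e^{-2\gamma L})\ \ \text{on }J_0,\qquad\vartheta+\phi=\pm\gamma M\ \ \text{on }J_\pm.\tag{16}$$

Consider the three disjoint closed squares that have these intervals as diagonals. On each interval, $\phi'$ is, up to sign, a sum of terms $L/(L^2+(t-v_k)^2)$ whose nodes are at distance at least $2L$ from the interval. So $\phi$ extends holomorphically to a neighborhood of each square.

At a point $x+iy$ of a square, every node in that sum satisfies $|x-v_k|\ge2L+|y|$. On the vertical segment from $x$ to $x+iy$ we thus have
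$$|\phi'|\le\sum\frac L{(x-v_k)^2}\le\frac{CL}{2L+|y|}.$$
Hence $|\operatorname{Im}\phi|\le CL$, and $|e^{i\phi}|\le e^{CL}$ on the squares.

*Step 4: correcting the phase.* Let $\mathcal T$ consist of the points of the three intervals at distance at least $1$ from their endpoints. For $t\in\mathcal T$, represent $e^{i\phi(t)}$ by Cauchy's integral over the three square boundaries.

Subdivide these boundaries geometrically towards their real vertices. This produces $O(\log M)$ segments, each of length at most half its distance from $\mathcal T$. On a segment containing the point $z_*$, replace the Cauchy kernel $1/(z-t)$ by
$$\sum_{j=0}^{n_0-1}\frac{(z_*-z)^j}{(z_*-t)^{j+1}}.$$
The total error is at most $Ce^{CL}2^{-n_0}\log M$. For a suitable $n_0=O(L)$, this is at most $e^{-L}$.

We obtain a rational approximation $U/V$ of $e^{i\phi}$ on $\mathcal T$, where $U$ and $V$ have degree $O(L\log M)$ and $V$ has no zero on $\mathcal T$. For real $t$, put
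$$q(t)=U(t)\overline{V(t)},\qquad p_1(t)=q(t)+\overline{q(-t)}.$$
Then $p_1$ is a real polynomial in $it$. Since $\phi$ is odd, both summands of $p_1$ are nonzero on $\mathcal T$ and have argument $\phi+O(e^{-L})$ there. The same is therefore true of $p_1$.

Take $p=p_0p_1$. By (16), the argument of $p(t)e^{i\omega_0t}$ equals $\pi t$ on $\mathcal T\cap J_0$ and $\gamma M+\omega_0t$ on $\mathcal T\cap J_+$, up to an error $O(e^{-cL})$ with $c>0$. For large $C_1$, this error is less than $\omega_0\delta$.

The first expression is a multiple of $\pi$ at every integer. At an outer sensor $d=M+k(M+1)$, the second equals $\pi M+k\omega_0(M+1)$, which is also a multiple of $\pi$. The required sign change therefore occurs at every nonzero sensor, except possibly the last $2L+2$ inner sensors. Step 1 now gives at most $2(1-s)M+O(L\log M)$ sources. $\square$

*Proof of Theorem 3(ii).* Let $n=\lceil\sqrt{2M}\rceil+2$. For large $M$ and small $h>0$, the points
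$$\omega_{kl}=\frac{2\pi k}{M+1}+lh,\qquad0\le k,l<n,$$
are distinct and lie in $I$. Consider $\sigma=\sum c_{kl}\delta_{\omega_{kl}}$ with real weights, subject to
$$\hat\sigma(d)=0\ \ (d=0,\dots,M),\qquad\sum_kc_{kl}e^{-2\pi ik/(M+1)}=0\ \ (0\le l<n).$$
These are $2M+1+2n<n^2$ real equations, so a nonzero solution exists. Every outer sensor is congruent to $-1$ modulo $M+1$, so $\hat\sigma$ vanishes on all of $\mathbb S_{\rm nest}$.

By (1), the positive and negative parts of $\sigma$ each have at least $M+1$ atoms. Each therefore has at most $n^2-M-1=M+O(\sqrt M)$ atoms. $\square$

## 4. AN EXACT QUARTER-WAVELENGTH CRITERION

The transition at $s=1/2$ has a non-asymptotic counterpart. Its proof uses the classical combination of Descartes' rule and the argument principle, as in Schoenberg [15]. A half-circle threshold of the same kind appears in the local neighborliness of the symmetric moment curve [16].

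**Theorem 4.** *Let $\mathbb S=\{0=d_0<\dots<d_{P-1}\}$ have gaps $g_j=d_{j+1}-d_j\le1/(2s)$, that is, physical spacings at most $\lambda/(4\sin\Theta)$. Then*
$$\operatorname{krank}(\mathbb S)=P,\qquad K_{\rm feas}(\mathbb S)=K_{\rm id}(\mathbb S)=P-1.$$
*Neither conclusion holds for all $P$ and $s$ if the condition $sg_j\le1/2$ is relaxed to any larger constant.*

*Proof.* We first show that a nonzero sum $f(z)=\sum c_je^{id_jz}$ has at most $P-1$ zeros in $I$, counted with multiplicity. This part does not use $d_0=0$.

Suppose it has $P$ zeros. After a small perturbation of the coefficients, all $c_j$ are nonzero and $f$ has at least $P$ zeros in a strip $|x|<a$, with none on its boundary. Here $a>\pi s$ can be taken arbitrarily close to $\pi s$. Put $\theta_j=\arg(c_{j+1}/c_j)$, and let $\|\cdot\|$ denote distance to $2\pi\mathbb Z$.

On the vertical line with abscissa $x=\pm a$, Descartes' rule bounds the number of zeros of $\operatorname{Im}(e^{-i\phi}f)$ by the number of sign changes in the sequence $\operatorname{Im}(e^{-i\phi}c_je^{id_jx})$. Integrating over $\phi\in[0,\pi)$ bounds the absolute net change of $\arg f$ on that line by $\sum_j\|\theta_j+g_jx\|$.

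The horizontal sides of a tall rectangle contribute $2a\sum_jg_j$ in the limit. The argument principle gives
$$2\pi P\le\sum_j\big(\|\theta_j+ag_j\|+\|\theta_j-ag_j\|+2ag_j\big)\le2\pi(P-1)+\sum_j\big(2ag_j-\|2ag_j\|\big).$$
The second inequality holds because the pairwise distances among three points on a circle sum to at most $2\pi$. The last sum tends to zero as $a\downarrow\pi s$, since $2\pi sg_j\le\pi$. This contradiction proves the zero bound, and hence $\operatorname{krank}(\mathbb S)=P$.

Now apply the bound to the $2P-1$ positions $\mathbb S\cup-\mathbb S$. Given a scene with at most $P-1$ sources, enlarge its support to $P-1$ distinct points of $I$. Some nonzero real combination of $1$, $\cos d_j\omega$ and $\sin d_j\omega$ has double zeros at all these points. It has no further zeros, even counting multiplicity, so it has constant sign on $I$. Every solution of (FEAS+) is therefore supported on these points, and linear independence determines its weights. Thus $K_{\rm feas}\ge P-1$.

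Conversely, any $2P$ points carry a nonzero real measure whose transform vanishes on $\mathbb S$. By what was just proved, its positive and negative parts have exactly $P$ atoms each. Hence $K_{\rm id}\le P-1$.

For sharpness, take $s$ slightly above $1/2$, $\delta$ small, and $M$ large in Theorem 3(i). The perturbed inner ULA has $P=M+1$ and $sg_j\le s(1+2\delta)$, but $K_{\rm id}<P-1$. Its symmetrization has the same gap bound and deficient Kruskal rank. $\square$

## 5. CONCLUSION

On a nested array with displaced sensors at known positions, positivity alone recovers $(\min\{1,2(1-\sin\Theta)\}+o(1))M$ sources from a noiseless snapshot in the worst case, and regularization cannot improve the leading term. For $\Theta>30^\circ$, the excess of the lattice guarantee over this number depends on extremely precise sensor placement. The ambiguous scenes constructed here are tightly clustered, and the displacements are chosen adversarially. The corresponding threshold for random displacements, and quantitative stability in noise, remain open.
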